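\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Dc}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\te}{\widetilde e}
\numberwithin{equation}{section}

\begin{document}
\title[A Gambler's Ruin Exponent for Constrained Quantization]{A Gambler's Ruin Exponent for Constrained Quantization of Compactly Supported Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a probability with compact support $K\subset\R^D$ be quantized by $n$ points of a closed set $S$ disjoint from $K$. We ask how slowly the error can approach its limit when $K$ has covering exponent $k$ and its nearest-point image $E\subset S$ has covering exponent $d$. The answer involves a number $\Phi_m(k,d)$ computed from the ruin probabilities of a randomly rounded walk on $(0,m]$ with steps $-k$ and $+d$. Let $0<k,d\le m$, and assume
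\[
 m\le2\qquad\text{or}\qquad \lfloor k\rfloor+\lfloor d\rfloor\ge m-1 .
\]
If $K$ lies in an $m$-plane, the excess error is $O(n^{-1/\Phi_m(k,d)})$. If instead $S$ is convex, $m=D-1$, $d\le k$, and $E$ is $d$-homogeneous, the excess is $O(n^{-1/\Theta_m(k,d)})$, where
\[
 \Theta_m(k,d)=\tfrac12\bigl(d+\Phi_{m-d}(k-d,d)\bigr).
\]
Ahlfors regular examples in $\R^{m+1}$ attain both exponents. In the plane we obtain the sharp exponent for all closed constraints and all sources separated from them. In the displayed range, $\Phi_m(k,d)$ is also the worst-case coefficient of $\varepsilon\log(1/\varepsilon)$ in quadratic entropic optimal transport on $\R^m$. Outside that range our lower bounds remain valid, and the matching upper bounds are left open.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and the problem}
The ordinary quantization error of an Ahlfors regular measure is governed by one number, the dimension of the measure~\cite{GL}. Pandey and Roychowdhury~\cite{PR,PR2} studied the variant in which the codebook must lie in a prescribed closed set $S$, and their examples show that the rate then depends on $S$. In \cite[Section~7]{PR} they ask how the dimension, convexity and fractal structure of the constraint determine the constrained quantization dimension.

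Qian~\cite{Q} obtained general estimates through nearest-point projection. If the projection of the source support has upper box dimension $d$, the quantization dimension of the excess error is at most $d$ for orders $r\ge1$. If $S$ is convex and separated from the source, and the projected measure is Ahlfors $d$-regular, this dimension is also at least $d/2$ for $1\le r<\infty$. The separated circle and Cantor examples of \cite{Q} have dimension $d/2$. This leaves open how much of the interval $[d/2,d]$ can occur.

We show that the largest possible value depends on three numbers: the dimension $k$ of the source, the dimension $d$ of its projection, and the number $m$ of available directions. It is strictly less than $d$, and it is given by a gambler's ruin problem. For sources separated from the constraint, we determine it in the following cases:
\begin{itemize}
\item all closed constraints in the plane;
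\item convex constraints in $\R^3$ with homogeneous projected support;
\item sources lying in a $2$-plane, under any closed constraint in any $\R^D$;
\item the higher-dimensional versions of the last two cases, provided $\lfloor k\rfloor+\lfloor d\rfloor\ge m-1$.
\end{itemize}
The extremal examples are strongly anisotropic. Directions that are coarse in the source are fine in the constraint, and conversely.

The closest earlier work outside quantization concerns polytopal approximation. For $k=d=m$ our exponent is the value $m/2$ of Dudley~\cite{Du} and Bronshtein and Ivanov~\cite{BI}. For planar convex bodies, bounds in terms of the dimension of the extreme points appear in \cite{BBV,V}. The value $d/(1+d)=\Phi_1(1,d)$ occurs, doubled, as a volume entropy in \cite{CM}.

Our proof borrows several known devices. Packing in the coordinate $x+y$ goes back to Minty~\cite{Mi} and \cite{Du,BI}. Counting by adapted ellipsoids is in the spirit of Macbeath regions~\cite{AFM}. We obtain the ellipsoids from a logarithmic Laplace transform, as in \cite{Kl,BE}, and center them by an analogue of the central path of interior-point methods~\cite{NN}. The new steps are a packing estimate that sees the source and the constraint at two independent scales, the optimization over those scales, and the matching construction.

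\subsection{Notation and main results}
Let $P$ be a Borel probability with compact support $K\subset\R^D$, and let $S\subset\R^D$ be nonempty and closed. \emph{We always assume $K\cap S=\varnothing$.} As in \cite{Q}, put
\[
 b(x)=\dist(x,S),\qquad G=\{(x,y)\in K\times S:|x-y|=b(x)\}.
\]
Let $E$ be the second projection of the compact set $G$. Let $T$ be a Borel nearest-point selector and $\mu=T_*P$. For $0<r\le\infty$ define
\[
 e_{n,r}=\inf_{\alpha\subset S,\ 1\le|\alpha|\le n}\|\dist(\cdot,\alpha)\|_{L^r(P)},
 \qquad \te_{n,r}=e_{n,r}-\|b\|_{L^r(P)} .
\]
The lower and upper \emph{constrained quantization dimensions} are the lower and upper limits of $\log n/(-\log\te_{n,r})$. The dimensions defined through $(e_{n,r}^r-\|b\|_{L^r(P)}^r)^{1/r}$ are $r$ times these~\cite{Q}.

Write $N_t(A)$ for the least number of closed balls of radius $t$ covering $A$. We use the following conditions, in which $\Lambda,c_0>0$ are constants:
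\begin{align}
 N_t(K)&\le\Lambda t^{-k} &&(0<t\le1),\tag{K}\label{K}\\
 N_t(E)&\le\Lambda t^{-d} &&(0<t\le1),\tag{E}\label{E}\\
 N_t(E\cap\overline B(y,R))&\le\Lambda(R/t)^d &&(y\in E,\ 0<t\le R),\tag{H}\label{H}\\
 |x-y'|^2-b(x)^2&\ge c_0|y'-T(x)|^2 &&(x\in K,\ y'\in E).\tag{G}\label{G}
\end{align}
A set satisfying \eqref{H} is called \emph{$d$-homogeneous}. The support of an Ahlfors $d$-regular measure has this property. Condition \eqref{G} is the quadratic growth condition of \cite{Q}. It holds for convex $S$, and for uniformly $\varrho$-prox-regular $S$ when $\max_Kb<\varrho$.

We now define the exponents. Let $M\ge0$, $a\ge0$ and $d>0$. There is a unique function $h=h_{M,a,d}$ on $\R$ which takes a constant value $h_p$ on each cell $(p-1,p]$, $p\in\mathbb Z$, vanishes on $(-\infty,0]$, and satisfies
\begin{equation}\label{eq:ruin}
 h_p=\int_{p-1}^p\Bigl(\mathbf 1_{\{z\le M\}}\frac{h(z-a)+h(z+d)}2+\mathbf 1_{\{z>M\}}\Bigr)dz
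 \qquad(p\ge1);
\end{equation}
see Lemma~\ref{lem:ruin}. It is the winning probability in the following game. In each round the gambler's fortune $z$ is redrawn uniformly in its cell. She is ruined if $z\le0$ and wins if $z>M$. Otherwise she loses $a$ or gains $d$ with equal probability. Put
\begin{equation}\label{eq:exponents}
 \Phi_M(a,d)=\int_0^d(1-h_{M,a,d}(z))\,dz,\qquad
 \Theta_m(k,d)=\frac{d+\Phi_{m-d}(k-d,d)}2 .
\end{equation}
Both numbers are smaller than $d$, because $h_1>0$. For instance,
\[
 \Phi_1(k,d)=\frac{kd}{k+d},\qquad
 \Phi_2(k,d)=\frac{kd(k+d)}{k^2+kd+d^2},\qquad
 \Theta_2(k,d)=\frac{k^2d}{k^2+d^2}
\]
when $k,d\le1$, with $d\le k$ in the last formula. The range of parameters in our upper bounds is
\begin{equation}\tag{R}\label{R}
 m\le2\qquad\text{or}\qquad\lfloor k\rfloor+\lfloor d\rfloor\ge m-1 .
\end{equation}
Here and below $m$ is a positive integer. Condition \eqref{R} holds whenever $k+d\ge m$.

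\begin{theorem}[Closed constraints]\label{thm:closed}
Suppose $K$ lies in an affine subspace of dimension $m$. Let $0<k,d\le m$, and assume \eqref{K}, \eqref{E} and \eqref{R}. Then there is $C<\infty$ such that
\[
 \te_{n,r}\le Cn^{-1/\Phi_m(k,d)}\qquad(n\ge1,\ 0<r\le\infty).
\]
\end{theorem}

\begin{theorem}[Convex and prox-regular constraints]\label{thm:convex}
Let $m=D-1$ and $0<d\le k\le m$. Assume \eqref{K}, \eqref{H}, \eqref{G} and \eqref{R}. Then there is $C<\infty$ such that
\[
 \te_{n,r}\le Cn^{-1/\Theta_m(k,d)}\qquad(n\ge1,\ 0<r\le\infty).
\]
\end{theorem}

In the plane neither flatness of the source nor growth is needed.

\begin{theorem}[The plane]\label{thm:plane}
Let $D=2$, and assume \eqref{K} and \eqref{E} for some $k,d>0$. Then there is $C<\infty$ such that
\[
 \te_{n,r}\le Cn^{-1/\min\{k,1\}-1/\min\{d,1\}}\qquad(n\ge1,\ 0<r\le\infty).
\]
\end{theorem}

The next theorem does not require \eqref{R}.

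\begin{theorem}[Extremal examples]\label{thm:lower}
Let $D=m+1$ and $0<k,d\le m$. In each of the two cases below there are $P$ and $S$ such that $P$ is Ahlfors $k$-regular, $\mu$ is Ahlfors $d$-regular with support $E$, and
\begin{equation}\label{eq:lower}
 \te_{n,r}\ge n^{-1/\Gamma}\exp\bigl(-C_r\sqrt{\log n}\bigr)\qquad(n\ge2,\ 0<r<\infty).
\end{equation}
\begin{enumerate}
\item[(I)] $\Gamma=\Phi_m(k,d)$, the set $S$ is compact, and $K$ lies in a hyperplane.
\item[(II)] $d\le k$, $\Gamma=\Theta_m(k,d)$, and $S$ is convex.
\end{enumerate}
\end{theorem}

Under \eqref{R}, the constrained quantization dimension of these examples therefore exists and equals $\Gamma$. So at every finite order the exponents in Theorem~\ref{thm:closed} (for $m<D$) and in Theorems~\ref{thm:convex} and~\ref{thm:plane} are optimal. In particular, under the hypotheses of Theorem~\ref{thm:convex}, the upper end of the interval $[d/2,d]$ of \cite{Q} is replaced by the attained value $\Theta_m(k,d)$.

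Two questions remain open. We do not know whether Theorems~\ref{thm:closed} and~\ref{thm:convex} hold without \eqref{R}. Also, for $D\ge3$, a source spanning $\R^D$ and a constraint without \eqref{G}, Theorem~\ref{thm:closed} applies only with $m=D$, and we do not claim that it is sharp there.

Section~\ref{sec:prelim} introduces a convex potential, solves the optimization problem behind \eqref{eq:ruin}, and constructs the ellipsoids. Section~\ref{sec:upper} proves Theorems~\ref{thm:closed}--\ref{thm:plane}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:examples} gives explicit values and the application to entropic transport.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The nearest-point graph and its potential}
A \emph{potential} on $\R^N$ is a lower semicontinuous convex function $\psi:\R^N\to(-\infty,\infty]$ whose domain is compact and has nonempty interior. With $\psi^*$ the Legendre transform, put
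\[
 \Dc(x,y)=\psi^*(x)+\psi(y)-\ip xy\ge0 .
\]
Then $\min_y\Dc(x,y)=0$ for every $x$. For $y,y'$ in the domain of $\psi$,
\begin{equation}\label{eq:four}
 \Dc(x,y')+\Dc(x',y)=\Dc(x,y)+\Dc(x',y')+\ip{x-x'}{y-y'} .
\end{equation}
Similarly, for $(x,y),(x',y')\in G$,
\begin{equation}\label{eq:excess}
 \bigl(|x-y'|^2-b(x)^2\bigr)+\bigl(|x'-y|^2-b(x')^2\bigr)=2\ip{x-x'}{y-y'},
\end{equation}
and both terms on the left are nonnegative.

\begin{lemma}\label{lem:potential}
Let $K$ lie in a linear subspace $H$, with orthogonal projection $\Pi$. There is a potential on $H$ such that $\Dc(x,\Pi y)=0$ for all $(x,y)\in G$. If $H=\R^D$ and \eqref{G} holds, then in addition
\begin{equation}\label{eq:normal}
 |w-y|^2+|\ip{x-y}{w-y}|\le C\,\Dc(x,w)\qquad((x,y)\in G,\ w\in\R^D).
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be the vertex set of a full-dimensional simplex in $H$. Place it so far away that $|x-v|^2-b(x)^2\ge\frac12|v-y|^2$ for all $v\in V$ and $(x,y)\in G$. Define $\psi(w)$ as the minimum of $\frac12\sum_j\theta_j|y_j|^2$ over all convex combinations $w=\sum_j\theta_j\Pi y_j$ with $y_j\in E\cup V$. This is a potential. For $x\in K$ we have $\psi^*(x)=\frac12(|x|^2-b(x)^2)$, so
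\begin{equation}\label{eq:Drep}
 \Dc(x,w)=\min\ \tfrac12\sum_j\theta_j\bigl(|x-y_j|^2-b(x)^2\bigr),
\end{equation}
with the minimum over the same combinations. This proves the first claim.

Assume \eqref{G}. Then $y=T(x)$ on $G$. For $y'\in E\cup V$ we have $|y'-y|^2\le C(|x-y'|^2-b(x)^2)$ and
\[
 2\ip{y-x}{y'-y}=|x-y'|^2-b(x)^2-|y'-y|^2 .
\]
Hence the left side of \eqref{eq:normal} at $w=y'$ is at most $C(|x-y'|^2-b(x)^2)$. That side is convex in $w$, so \eqref{eq:Drep} gives \eqref{eq:normal}.
\end{proof}

\subsection{The ruin profile}\label{sec:profile}
\begin{lemma}\label{lem:ruin}
Equation \eqref{eq:ruin} has a unique solution. It is nondecreasing, has values in $[0,1]$, and satisfies $h_p=1$ for $p\ge M+1$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:ruin} is monotone in $h$ and preserves the class of nondecreasing functions with values in $[0,1]$. Its iterates starting from $0$ therefore increase to a solution in this class. Any solution has $h_p=1$ for $p\ge M+1$.

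Suppose the difference $\delta$ of two solutions is nonzero, and take the largest $p$ at which $|\delta_p|$ is maximal. Equation \eqref{eq:ruin} writes $\delta_p$ as a combination of values of $\delta$ with nonnegative weights of sum at most one. If $p>M$, the sum is less than one. If $p\le M$, some cell above $p$ has positive weight. Both cases are impossible.
\end{proof}

We treat the two exponents together, using the following data. In both cases $0<k,d\le m$ and $M-a=m-k$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 &$M$&$a$&$\ell^*$ on $(-\infty,m]$&$\Gamma$\\\midrule
Case (I)&$m$&$k$&$h_{M,a,d}$&$\Phi_m(k,d)$\\
Case (II), $d\le k$&$m-d$&$k-d$&$\frac12h_{M,a,d}$&$\Theta_m(k,d)$\\
\bottomrule
\end{tabular}
\end{center}
Set $\ell^*=1$ on $(m,\infty)$ and $\ell_i^*=\ell^*(i)$. Then $\ell^*$ is nondecreasing and $\Gamma=\int_0^d(1-\ell^*)$. Put $\ell^-(z)=\ell^*(z-a)$ for $z\le M$ and $\ell^-(z)=0$ for $z>M$. In both cases \eqref{eq:ruin} says that
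\begin{equation}\label{eq:balance}
 w_i:=\int_{i-1}^i\bigl(\ell^*(z)-\ell^-(z)\bigr)dz
 =\int_{i-1}^i\bigl(\ell^*(z+d)-\ell^*(z)\bigr)dz\qquad(1\le i\le m).
\end{equation}
Summing over $i\le p$ for an integer $0\le p\le M$, and then over all $i\le m$, gives
\begin{equation}\label{eq:flux}
 \int_{p-a}^p\ell^*+\int_p^{p+d}(1-\ell^*)=\Gamma,
 \qquad \int_{m-k}^m\ell^*=\sum_{i=1}^mw_i=\Gamma .
\end{equation}

Let $\mathcal P=\{p\in\mathbb Z:0\le p<M\}\cup\{m\}$. For $p\in\mathcal P$ and $\ell\in\R^m$ define
\[
 s_p=\ell^*(\min\{p,M\}-a),\qquad t_p=1-\ell^*_{\lfloor p+d\rfloor+1},
\]
\[
 R_p(\ell)=\sum_{1\le i\le p}(\ell_i-s_p)_++\sum_{p<i\le m}(1-t_p-\ell_i)_+ .
\]
Put $\kappa_p=as_p+dt_p$ for $p<M$, and $\kappa_m=ks_m$. Note that $t_m=0$. In case (II) we have $s_p\le\frac12\le t_p$ for $p<M$.

At tolerance $\eta$, the numbers $\eta^{s_p}$ and $\eta^{t_p}$ will be the radii at which we cover the source and the constraint. The next lemma shows that one of these finitely many pairs of radii suits any given shape $\ell$.

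\begin{lemma}\label{lem:cuts}
\begin{enumerate}
\item[(i)] $\kappa_p+R_p(\ell^*)=\Gamma$ for every $p\in\mathcal P$.
\item[(ii)] Let $\ell_1\le\dots\le\ell_m$ be real, with $\ell_m\le\frac12$ in case \textup{(II)}. Then $R_p(\ell)\le R_p(\ell^*)$ for some $p\in\mathcal P$.
\item[(iii)] If $\lfloor k\rfloor+\lfloor d\rfloor\ge m-1$, then $s_p\le s_m\le1-t_p$ for every $p\in\mathcal P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $p<M$, monotonicity of $\ell^*$ gives
\[
 as_p+\sum_{i\le p}(\ell_i^*-s_p)_+=\int_{p-a}^p\ell^*,\qquad
 dt_p+\sum_{i>p}(1-t_p-\ell_i^*)_+=\int_p^{p+d}(1-\ell^*).
\]
Likewise $ks_m+R_m(\ell^*)=\int_{m-k}^m\ell^*$. Now use \eqref{eq:flux}.

(ii) Let $p$ be the largest minimizer of $q\mapsto\sum_{i\le q}(\ell_i-\ell_i^*)$ on $\{0,\dots,m\}$. If $M\le p<m$, we are in case (II) and $\ell_{p+1}\le\frac12=\ell_{p+1}^*$, so $p+1$ is also a minimizer. Hence $p\in\mathcal P$. By minimality,
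\[
 \sum_{q<i\le p}\ell_i\le\sum_{q<i\le p}\ell_i^*\quad(q\le p),\qquad
 \sum_{p<i\le q}\ell_i\ge\sum_{p<i\le q}\ell_i^*\quad(q\ge p).
\]
The claim follows, since every nondecreasing $\ell$ satisfies
\[
 R_p(\ell)=\max_{0\le q\le p}\sum_{q<i\le p}(\ell_i-s_p)+\max_{p\le q\le m}\sum_{p<i\le q}(1-t_p-\ell_i).
\]

(iii) We have $s_p\le s_m=\ell^*_{m-\lfloor k\rfloor}\le\ell^*_{\lfloor d\rfloor+1}\le1-t_p$.
\end{proof}

\subsection{Ellipsoids from the Laplace transform}\label{sec:laplace}
Fix a potential $\psi$ on $\R^N$ and $\eta>0$. For $x\in\R^N$, let $\nu_x$ be the log-concave probability with density proportional to $e^{-\Dc(x,\cdot)/\eta}$. Denote its mean by $Y(x)$ and its covariance matrix by $\Sigma_x$. Then $Y$ is the gradient of the smooth convex function
\[
 x\mapsto\eta\log\int e^{(\ip xy-\psi(y))/\eta}\,dy,
\]
and $DY(x)=\Sigma_x/\eta$. Consequently, for $\rho,\sigma>0$ the map
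\[
 J_{\rho,\sigma}(x)=x/\rho+Y(x)/\sigma
\]
is a homeomorphism of $\R^N$. Define the norms
\[
 \|u\|_x=|\Sigma_x^{1/2}u|/\eta,\qquad\|v\|_x^*=|\Sigma_x^{-1/2}v|,
\]
so that $|\ip uv|\le\eta\|u\|_x\|v\|_x^*$. Their closed unit balls $U_x$ and $U_x^*$ are coaxial ellipsoids. If $U_x$ has semi-axes $A_1\ge\dots\ge A_N$, those of $U_x^*$ are $\eta/A_i$.

\begin{lemma}\label{lem:laplace}
There are $c_1\in(0,\frac19]$ and $C<\infty$, depending only on $N$, with the following properties.
\begin{enumerate}
\item[(i)] $\Dc(x,Y(x)+v)\le C\eta$ whenever $\|v\|_x^*\le c_1$.
\item[(ii)] $\Dc(x,Y(x)+v)\ge(2c_1\|v\|_x^*-C)\eta$ for every $v$.
\item[(iii)] If $\|u\|_x\le c_1$, then $C^{-1}\Sigma_x\le\Sigma_{x+u}\le C\Sigma_x$, and $v=Y(x+u)-Y(x)$ satisfies
\[
 \|v\|_x^*\le C\|u\|_x,\qquad\ip uv\ge C^{-1}\eta\|u\|_x^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In the coordinate $w=\Sigma_x^{-1/2}(y-Y(x))$, the measure $\nu_x$ has a log-concave density $f$ with mean zero and identity covariance. By \cite[Theorem~5.14]{LV}, every such density satisfies $f\le C$ everywhere and $f\ge c>0$ on $\overline B(0,\frac19)$, with constants depending only on $N$.

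The convex set $\{f\ge c/e\}$ contains this ball and has volume at most $e/c$. It therefore lies in an open ball $B(0,R)$ with $R=R(N)$. Concavity of $\log f$ gives $f(w)\le f(0)e^{-|w|/R}$ for $|w|\ge R$. With $c_1=\min\{\frac19,\frac1{2R}\}$ we obtain $f(w)\le Ce^{-2c_1|w|}$ for all $w$. Since $\Dc(x,y)/\eta=\log(\max f/f(w))$, this proves (i) and (ii).

In the same coordinate, $\nu_{x+u}$ has density proportional to $f(w)e^{\ip\theta w}$ with $|\theta|=\|u\|_x\le c_1$. After normalization this density is bounded below on $\overline B(0,\frac19)$ and bounded above by $Ce^{-c_1|w|}$. Its covariance is thus comparable to the identity. The last two inequalities follow from $v=\eta^{-1}\bigl(\int_0^1\Sigma_{x+tu}\,dt\bigr)u$.
\end{proof}

\section{Upper Asymptotics for Constrained Quantization Dimensions}\label{sec:upper}
\subsection{Balanced points and a two-scale packing estimate}
We keep the setting of Section~\ref{sec:laplace}. Constants in this subsection depend only on $N$. A pair with $\Dc(x,y)=0$ need not lie on the graph of $Y$. We move it onto that graph, and a parameter $\lambda>0$ decides how the displacement is shared between $x$ and $y$. The \emph{balanced point of $(x,y)$ at scale $\lambda$} is the pair $(\bar x,\bar y)$ defined by
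\begin{equation}\label{eq:balanced}
 J_{\lambda,\eta/\lambda}(\bar x)=\frac x\lambda+\frac{\lambda y}\eta,\qquad\bar y=Y(\bar x).
\end{equation}
We call $U_{\bar x}$ the \emph{ellipsoid of $(x,y)$ at scale $\lambda$}.

\begin{lemma}\label{lem:balanced}
If $\Dc(x,y)=0$, its balanced point at scale $\lambda$ satisfies
\begin{gather}
 |x-\bar x|\le C\lambda,\quad|y-\bar y|\le C\eta/\lambda,\quad
 \|x-\bar x\|_{\bar x}\le C,\quad\|y-\bar y\|_{\bar x}^*\le C,\label{eq:near}\\
 \Dc(x,\cdot)\le C\eta\ \text{ on }\bar y+c_1U_{\bar x}^*,\qquad
 \Dc(\cdot,y)\le C\eta\ \text{ on }\bar x+c_1U_{\bar x}.\label{eq:sections}
\end{gather}
\end{lemma}
\begin{proof}
Put $u=x-\bar x$, so that $y-\bar y=-\eta u/\lambda^2$. For $w\in c_1U_{\bar x}^*$, identity \eqref{eq:four} and Lemma~\ref{lem:laplace}(i) give
\[
 \Dc(x,\bar y+w)+\Dc(\bar x,y)+\eta|u|^2/\lambda^2+\ip uw=\Dc(\bar x,\bar y+w)\le C\eta .
\]
The first three terms are nonnegative. Taking $w=0$ gives the first two bounds in \eqref{eq:near}, and also $\Dc(\bar x,y)\le C\eta$. The latter gives the fourth bound, by Lemma~\ref{lem:laplace}(ii). Maximizing $\ip uw$ gives the third. Then $|\ip uw|\le C\eta$, which proves the first part of \eqref{eq:sections}.

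Finally, for $w\in c_1U_{\bar x}$,
\[
 \Dc(\bar x+w,y)=\Dc(\bar x,y)+\sup_{y'}\bigl(\ip w{y'-y}-\Dc(\bar x,y')\bigr).
\]
Here $\ip w{y'-y}\le c_1\eta(\|y'-\bar y\|^*_{\bar x}+C)$, so the supremum is at most $C\eta$ by Lemma~\ref{lem:laplace}(ii).
\end{proof}

Call a closed subset of $\R^N\times\R^N$ a \emph{$\delta$-cell} if $\ip{x-x'}{y-y'}\le\delta$ for any two of its points $(x,y)$ and $(x',y')$.

\begin{lemma}\label{lem:packing}
Let $\eta/\sigma\le\lambda\le\rho$. Suppose $F\subset\{\Dc=0\}$ is covered by $n$ products of a ball of radius $\rho$ and a ball of radius $\sigma$. Suppose the ellipsoid at scale $\lambda$ of every point of $F$ has semi-axes satisfying
\begin{equation}\label{eq:weight}
 \prod_{i=1}^N\min\Bigl\{1,\frac{A_i}\rho+\frac\eta{A_i\sigma}\Bigr\}\ge W>0 .
\end{equation}
Then $F$ is covered by at most $Cn/W$ sets, each of which is a $C\eta$-cell.
\end{lemma}
\begin{proof}
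Write $J=J_{\rho,\sigma}$. We first show that, for some $\epsilon=\epsilon(N)\in(0,1)$ and all $\bar x$,
\begin{equation}\label{eq:image}
 J(\bar x)+\epsilon\bigl(U_{\bar x}/\rho+U_{\bar x}^*/\sigma\bigr)\subset J(\bar x+c_1U_{\bar x}).
\end{equation}
The left side is connected and contains $J(\bar x)$, and $J$ is a homeomorphism. If the inclusion failed, we would therefore have
\[
 J(\bar x+u)=J(\bar x)+u_0/\rho+v_0/\sigma,\qquad
 \|u\|_{\bar x}=c_1,\quad\|u_0\|_{\bar x}\le\epsilon,\quad\|v_0\|_{\bar x}^*\le\epsilon .
\]
With $v=Y(\bar x+u)-Y(\bar x)$, this reads $(u-u_0)/\rho=-(v-v_0)/\sigma$. Lemma~\ref{lem:laplace}(iii) then gives
\[
 0\ge\ip{u-u_0}{v-v_0}\ge\eta\,(c_1^2/C-C\epsilon),
\]
which is false for small $\epsilon$. This proves \eqref{eq:image}.

Consider a family of points of $F$ whose sets $\bar x+c_1U_{\bar x}$ are pairwise disjoint. The images of these sets under $J$ are disjoint. By \eqref{eq:image}, each image contains an ellipsoid centered at $J(\bar x)$ whose semi-axes are $\epsilon$ times the factors in \eqref{eq:weight}. Its volume is at least $W/C$. By \eqref{eq:near} and $\eta/\sigma\le\lambda\le\rho$, it lies within distance $C$ of $x/\rho+y/\sigma$. All these ellipsoids therefore lie in $n$ balls of radius $C$, and the family has at most $Cn/W$ members.

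Take a maximal such family. For $(x',y')\in F$, the set $\bar x'+c_1U_{\bar x'}$ meets the set $\bar x+c_1U_{\bar x}$ of some member. Apply Lemma~\ref{lem:laplace}(iii) from $\bar x$ and from $\bar x'$ to a common point. It shows that the norms at $\bar x$ and $\bar x'$ are comparable, that $\|\bar x'-\bar x\|_{\bar x}\le C$, and that $\|\bar y'-\bar y\|^*_{\bar x}\le C$. With \eqref{eq:near} we get
\[
 (x',y')\in(\bar x+CU_{\bar x})\times(\bar y+CU_{\bar x}^*).
\]
This product is a $4C^2\eta$-cell.
\end{proof}

\subsection{The covering theorem}
For $F\subset\R^N\times\R^N$, let $\mathcal N_F(\rho,\sigma)$ be the least number of products of closed balls of radii $\rho$ and $\sigma$ that cover $F$.

\begin{proposition}\label{prop:cover}
Let $0<k,d\le m$ satisfy \eqref{R}. Let $\psi$ be a potential on $\R^N$ and $F\subset\{\Dc=0\}$. Assume one of the following.
\begin{enumerate}
\item[(I)] $N=m$, and $\mathcal N_F(\rho,\sigma)\le\Lambda\rho^{-k}\sigma^{-d}$ for $\rho,\sigma\le1$.
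\item[(II)] $N=m+1$, $d\le k$, and $\mathcal N_F(\rho,\sigma)\le\Lambda\rho^{d-k}\sigma^{-d}$ for $\sigma\le\rho\le1$. Moreover, for each $(x,y)\in F$ there is a unit vector $e$ such that
\[
 |w-y|^2+|\ip e{w-y}|\le\Lambda\Dc(x,w)\qquad(w\in\R^N).
\]
\end{enumerate}
Then, for $0<\eta<1$, the set $F$ is covered by at most $C\eta^{-\Gamma}$ sets, each of which is a $C\eta$-cell. Here $\Gamma$ is as in Section~\ref{sec:profile}, and $C$ depends only on $m$ and $\Lambda$.
\end{proposition}
\begin{proof}
In both cases
\begin{equation}\label{eq:pairs}
 \mathcal N_F(\eta^{s_p},\eta^{t_p})\le\Lambda\eta^{-\kappa_p}\qquad(p\in\mathcal P).
\end{equation}
In case (II) this uses $s_p\le t_p$ when $p<M$, and $\mathcal N_F(\rho,1)\le\mathcal N_F(\rho,\rho)$ when $p=m$.

In case (II), the first part of \eqref{eq:sections} shows that $U_{\bar x}^*$ has diameter at most $C\sqrt\eta$ and width at most $C\eta$ in the direction $e$. At every scale, the ellipsoid of a point of $F$ therefore satisfies
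\begin{equation}\label{eq:axes}
 A_1\ge1/C,\qquad A_N\ge\sqrt\eta/C\qquad\text{in case (II)}.
\end{equation}

\emph{The range $\lfloor k\rfloor+\lfloor d\rfloor\ge m-1$.}
Use the scale $\lambda=\eta^{s_m}$. For each point of $F$ define $\ell_1\le\dots\le\ell_m$ by
\[
 \eta^{\ell_i}=A_i\ \text{ in case (I)},\qquad
 \eta^{\ell_i}=\max\{A_{i+1},\sqrt\eta\}\ \text{ in case (II)}.
\]
In case (II), $\ell_i\le\frac12$, and $\eta^{\ell_i}$ is comparable to $A_{i+1}$ by \eqref{eq:axes}. Let $F_p$ be the set of points of $F$ with $R_p(\ell)\le R_p(\ell^*)$. By Lemma~\ref{lem:cuts}(ii), the sets $F_p$, $p\in\mathcal P$, cover $F$.

Take $\rho=\eta^{s_p}$ and $\sigma=\eta^{t_p}$. Lemma~\ref{lem:cuts}(iii) gives $\eta/\sigma\le\lambda\le\rho$. In the factor of \eqref{eq:weight} corresponding to $\ell_i$, keep the first summand if $i\le p$ and the second if $i>p$. In case (II) the remaining factor is at least $1/C$ by \eqref{eq:axes}. On $F_p$ the product is thus at least
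\[
 \eta^{R_p(\ell)}/C\ge\eta^{R_p(\ell^*)}/C .
\]
By Lemma~\ref{lem:packing}, \eqref{eq:pairs} and Lemma~\ref{lem:cuts}(i), the number of cells needed for $F_p$ is at most $C\eta^{-\kappa_p-R_p(\ell^*)}=C\eta^{-\Gamma}$.

\emph{The remaining range: $m=2$ and $k,d<1$.}
Here $\mathcal P=\{0,1,2\}$ and every $R_p(\ell^*)$ vanishes, so $\kappa_p=\Gamma$. With $\lambda_i=\eta^{\ell_i^*}$, the three pairs of radii in \eqref{eq:pairs} are
\[
 (1,\eta/\lambda_1),\qquad(\lambda_1,\eta/\lambda_2),\qquad(\lambda_2,1).
\]
It suffices to split $F$ into three classes, each satisfying the hypotheses of Lemma~\ref{lem:packing} with $W\ge1/C$ for one of these pairs. Let $A_i$ be the semi-axes at scale $\lambda_1$, and let $C_1\ge1$ be a large constant. In case (II) the factor from $A_1$ is again bounded below.

If $A_{N-1}\le C_1\lambda_1$, use the first pair and the scale $\lambda_1$. The last two factors in \eqref{eq:weight} are at least $1/C_1$.

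If $A_{N-1}>C_1\lambda_1$ and $A_N\le\lambda_2$, use the second pair and the scale $\lambda_1$. The last two factors equal one.

Suppose finally that $A_{N-1}>C_1\lambda_1$ and $A_N>\lambda_2$. Write $\bar x-x=u'+u''$, with $u''$ along the shortest axis of $U_{\bar x}$ and $u'$ orthogonal to it. By \eqref{eq:near}, $|u''|\le CA_N$ and $|u'|\le C\lambda_1$. For large $C_1$ this gives $u'\in\frac12c_1U_{\bar x}$. By \eqref{eq:sections}, the convex set $\{u:\Dc(x+u,y)\le C\eta\}$ contains the ball $B(u'',\frac12c_1A_N)$. It also contains $0$. Contracting by $\lambda_2/A_N$, we see that it contains a ball $B_0\subset B(0,C\lambda_2)$ of radius $\frac12c_1\lambda_2$.

Let $(\hat x,\hat y)$ be the balanced point at scale $\lambda_2$. For $u\in B_0$ and $v\in c_1U_{\hat x}^*$, \eqref{eq:four} and \eqref{eq:sections} give
\[
 \ip u{\hat y+v-y}\le\Dc(x+u,y)+\Dc(x,\hat y+v)\le C\eta .
\]
Since $|\hat y-y|\le C\eta/\lambda_2$ and $v$ may be replaced by $-v$, we get $|\ip uv|\le C\eta$ on $B_0$. Hence $|v|\le C\eta/\lambda_2$, and all semi-axes of $U_{\hat x}$ are at least $\lambda_2/C$. For this class use the third pair and the scale $\lambda_2$.
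\end{proof}

\subsection{Proof of the error estimates}
\begin{proof}[Proof of Theorems~\ref{thm:closed} and~\ref{thm:convex}]
For Theorem~\ref{thm:closed}, translate so that $K$ lies in an $m$-dimensional linear subspace, and put $F=\{(x,\Pi y):(x,y)\in G\}$. By Lemma~\ref{lem:potential}, \eqref{K} and \eqref{E}, case (I) of Proposition~\ref{prop:cover} applies. Note that $\ip{x-x'}{\Pi y-\Pi y'}=\ip{x-x'}{y-y'}$.

For Theorem~\ref{thm:convex}, put $F=G$. By \eqref{G} and \eqref{eq:excess}, $G$ is the graph of $T$, and $T$ is $c_0^{-1}$-Lipschitz. Cover $K$ by balls of radius $\rho$ and apply \eqref{H} to the image of each. This gives $\mathcal N_F(\rho,\sigma)\le C\rho^{-k}(\rho/\sigma)^d$ for $\sigma\le\rho\le1$. Together with \eqref{eq:normal} and $\min_Kb>0$, this verifies case (II), with $e=(x-y)/b(x)$.

In either situation $G$ is a union of at most $C\eta^{-\Gamma}$ nonempty sets on which $\ip{x-x'}{y-y'}\le C\eta$. Choose one pair from each set, and let $\alpha\subset S$ consist of their second coordinates. By \eqref{eq:excess}, $\dist(x,\alpha)^2\le b(x)^2+C\eta$ on $K$. Since $\min_Kb>0$, it follows that $\dist(\cdot,\alpha)\le(1+C\eta)b$ on $K$. Thus $\te_{n,r}\le C\eta$ for all $r$ whenever $n\ge C\eta^{-\Gamma}$. This proves the bounds for large $n$, and the remaining $n$ are covered by enlarging $C$.
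\end{proof}

\begin{remark}
For $k=m$, condition \eqref{R} holds and every $s_p$ is zero, so \eqref{K} is not used. Hence \eqref{G} and \eqref{H} with $d\le D-1$ always bound the upper dimension by $\Theta_{D-1}(D-1,d)<d$.
\end{remark}

\subsection{The planar estimate}
\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Fix $\rho,\sigma\in(0,1]$ and put $\eta=20\rho\sigma$. Let $Z\subset G$ be a finite set such that $\ip{x-x'}{y-y'}\ge\eta$ for any two distinct members. We claim that
\begin{equation}\label{eq:planar}
 |Z|\le C\bigl(\min\{N_\rho(K),1/\rho\}+\min\{N_\sigma(E),1/\sigma\}\bigr).
\end{equation}
By \eqref{eq:excess}, the second coordinates of a maximal such $Z$ form a codebook $\alpha$ with $\dist(\cdot,\alpha)^2\le b^2+2\eta$ on $K$. The theorem then follows on taking $\rho=n^{-1/\min\{k,1\}}$ and $\sigma=n^{-1/\min\{d,1\}}$ and rescaling $n$.

To prove \eqref{eq:planar}, split $G$ into finitely many pieces of diameter at most $\min_Kb/100$. We may assume that $Z$ lies in one piece. Choose coordinates in which some pair of that piece is $((0,0),(0,\beta))$ with $\beta>0$. For $(x,y)\in Z$ and $x_2\le\tau\le\beta/100$, let $\tilde x$ be the point of the segment $[x,y]$ at height $\tau$. Its abscissa is a $1$-Lipschitz function of $\tau$. Also $\tilde x=x+\theta(y-x)$ with $0\le\theta\le\frac12$, so for $y'\in S$,
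\[
 |\tilde x-y'|^2-|\tilde x-y|^2=(1-\theta)\bigl(|x-y'|^2-b(x)^2\bigr)+\theta|y-y'|^2
 \ge\tfrac12\bigl(|x-y'|^2-b(x)^2\bigr).
\]
Add this inequality for two distinct members of $Z$, at a height common to both segments. The result is
\begin{equation}\label{eq:order}
 (\tilde x_1-\tilde x_1')(y_1-y_1')\ge\eta/2 .
\end{equation}

Number the members $(x^i,y^i)$ of $Z$ in increasing order of $y_1^i$. By \eqref{eq:order}, the segments appear in this order at every height $\tau\le\beta/100$. The number of indices $i$ with $y_1^{i+1}-y_1^i>2\sigma$ is at most $\min\{N_\sigma(E),C/\sigma\}$. Call the other indices narrow. For narrow $i$, segments $i$ and $i+1$ are horizontally at least $5\rho$ apart at each such common height. Looking at the height $\beta/100$ shows that there are at most $C/\rho$ narrow indices.

Suppose $i<j$ are narrow, $x_2^{i+1}\ge x_2^i$, $x_2^{j+1}\ge x_2^j$, and $x^{i+1},x^{j+1}$ lie in one ball of radius $\rho$. At the height $\max\{x_2^{i+1},x_2^{j+1}\}$, segments $i+1$, $j$ and $j+1$ are all present. Segments $i+1$ and $j+1$ are therefore at least $5\rho$ apart there. The Lipschitz bound shows that they are at most $4\rho$ apart, a contradiction. So at most $N_\rho(K)$ narrow indices have $x_2^{i+1}\ge x_2^i$. By symmetry the same bound holds for the other narrow indices. This proves \eqref{eq:planar}.
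\end{proof}

\section{Lower Asymptotics for Constrained Quantization Dimensions}\label{sec:lower}
The examples are built from independent binary digits. Each digit enters one coordinate of the source point and the same coordinate of its projection, generally at different depths. The profile $\ell^*$ prescribes these depths. We use the notation of Section~\ref{sec:profile} and do not assume \eqref{R}.

\subsection{A schedule for the digits}
\begin{lemma}\label{lem:schedule}
There are nondecreasing, unbounded, $1$-Lipschitz functions $f_i,g_i$ on $[0,\infty)$, $1\le i\le m$, which vanish at $0$ and satisfy
\[
 \sum_if_i(s)=ks,\qquad\sum_ig_i(s)=ds,\qquad f_i(\ell_i^*)\ge w_i,\qquad g_i(1-\ell_i^*)\ge w_i .
\]
In case \textup{(II)} one may also require $g_i\le f_i$.
\end{lemma}
\begin{proof}
For $0<z\le m$ put $I_z=[\ell^-(z),\ell^*(z))$ and $I'_z=[1-\ell^*(z+d),1-\ell^*(z))$. With $|\cdot|$ denoting length, define step functions with values in $[0,1]$ by
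\[
 \varphi_i(s)=|\{z\in(i-1,i]:s\in I_z\}|,\qquad
 \gamma_i(s)=|\{z\in(i-1,i]:s\in I'_z\}| .
\]
They vanish for $s\ge\ell_i^*$ and for $s\ge1-\ell_i^*$, respectively. By \eqref{eq:balance}, both have integral $w_i$.

Since $\ell^*$ is nondecreasing, the set $\{z\le M:s\in I_z\}$ has diameter at most $a$, and $\{z:s\in I'_z\}$ has diameter at most $d$. Thus
\[
 \sum_i\varphi_i\le a+m-M=k,\qquad\sum_i\gamma_i\le d .
\]
Since $k,d\le m$, we can increase these functions, keeping their values in $[0,1]$, until the sums equal $k$ and $d$. For $s\ge1$ use the constant values $k/m$ and $d/m$. Let $f_i$ and $g_i$ be the primitives of the increased functions.

In case (II) we make the increases as follows. For $s<\frac12$ we have $\{z:s\in I'_z\}=(M,m]$, so $\sum_i\gamma_i(s)=d$ already. First raise $\varphi_i(s)$ to
\[
 \gamma_i(s)+|\{z\in(i-1,i]:z\le M,\ s\in I_z\}|.
\]
These values are at most $1$ and have sum at most $d+a=k$, so they can be raised further to have sum $k$. For $\frac12\le s<1$ all $\varphi_i(s)$ vanish. There, first increase the $\gamma_i(s)$, and then choose $\varphi_i(s)\ge\gamma_i(s)$ with sum $k$. This gives $g_i'\le f_i'$ almost everywhere.
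\end{proof}

\subsection{An extremal block}
Fix $u\ge1$. For integers $q\ge1$ define the depths
\[
 \sigma_{i,q}=\min\{s:uf_i(s/u)=q\},\qquad\tau_{i,q}=\min\{s:ug_i(s/u)=q\}.
\]
Both sequences start at $1$ or later and increase by at least $1$ at each step. For independent fair digits $\omega_{i,q}\in\{0,1\}$, define $\xi^u,\zeta^u\in[0,1]^m$ by
\[
 \xi_i^u=\sum_q\omega_{i,q}2^{-\sigma_{i,q}},\qquad\zeta_i^u=\sum_q\omega_{i,q}2^{-\tau_{i,q}} .
\]
Both $\xi_i^u$ and $\zeta_i^u$ are nondecreasing in the lexicographic order of $(\omega_{i,q})_q$. Distinct choices of the first $q$ digits give partial sums that differ by at least $2^{-\sigma_{i,q}}$ and $2^{-\tau_{i,q}}$, respectively.

Suppose that, for each $i$, the values of a bounded pair $(\zeta_i,\xi_i)$ are totally ordered in the product order of $\R^2$. Then there is a Lipschitz convex function $\chi(y)=\sum_i\chi_i(y_i)$ with $\xi\in\partial\chi(\zeta)$ for all values of the pair. Indeed, let $\chi_i$ be a primitive of a bounded nondecreasing function whose completed graph contains those values. We call such a $\chi$ \emph{adapted} to $(\xi,\zeta)$.

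\begin{lemma}\label{lem:block}
\begin{enumerate}
\item[(i)] The laws of $\xi^u$ and $\zeta^u$ are Ahlfors regular of dimensions $k$ and $d$ at radii up to $1$, with constants independent of $u$. In case \textup{(II)} the law of $(\xi^u,\theta\zeta^u)$ is Ahlfors $k$-regular, uniformly in $u$ and $\theta\in[0,1]$.
\item[(ii)] If $\chi$ is adapted to $(\xi^u,\zeta^u)$, then for every $y\in\R^m$,
\[
 \mathbb P\bigl\{\chi(y)-\chi(\zeta^u)-\ip{\xi^u}{y-\zeta^u}<2^{-u}\bigr\}\le10^m2^{-\Gamma u}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $t=2^{-s}\le1$. The number of digits with $\sigma_{i,q}\le s$ is $\sum_i\lfloor uf_i(s/u)\rfloor$, which lies in $[ks-m,ks]$. Fixing these digits gives an event of probability between $t^k$ and $2^mt^k$, on which each $\xi_i^u$ varies by at most $2t$. Different choices give vectors of partial sums that are $t$-separated. So a ball of radius $t$ meets the images of boundedly many such events, and a ball of radius $3\sqrt m\,t$ centered on the support contains one of them. The proof for $\zeta^u$ is the same. In case (II), $\tau_{i,q}\ge\sigma_{i,q}$, so each $\zeta_i^u$ also varies by at most $2t$ on these events.

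(ii) The random quantity is the sum over $i$ of the nonnegative terms
\[
 \delta_i=\int_{\zeta_i^u}^{y_i}\bigl(\chi_i'(t)-\xi_i^u\bigr)dt,
\]
which are independent. Fix $i$ and put $q=\lfloor w_iu\rfloor$. We show that $\mathbb P\{\delta_i<2^{-u}\}\le5\cdot2^{-q}$. This suffices, since $\sum_iw_i=\Gamma$.

We may assume $q\ge1$. By Lemma~\ref{lem:schedule}, $\sigma_{i,q}\le\ell_i^*u$ and $\tau_{i,q}\le(1-\ell_i^*)u$. List the $2^q$ pairs of partial sums in increasing order as $(\xi^{(l)},\zeta^{(l)})$. Suppose the first $q$ digits give the $l$th pair.

If $y_i\ge\zeta^{(l+3)}$, then $\chi_i'-\xi_i^u\ge\xi^{(l+2)}-\xi^{(l+1)}$ on $(\zeta^{(l+2)},\zeta^{(l+3)})$. Hence
\[
 \delta_i\ge2^{-\sigma_{i,q}-\tau_{i,q}}\ge2^{-u}.
\]
If $y_i\le\zeta^{(l-2)}$, the interval $(\zeta^{(l-2)},\zeta^{(l-1)})$ gives the same bound. At most five values of $l$ fall under neither case.
\end{proof}

\subsection{Proof of the lower estimate}
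\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Combining the blocks.} Put $\epsilon=1/(2m)$ and $\mathbf 1=(1,\dots,1)$. Choose $j\ge1$ with probability $2^{-j}$, independently of the digits, and set
\[
 \xi=2^{-j/k}(\mathbf 1+\epsilon\,\xi^{j^2}),\qquad\zeta=2^{-j/d}(\mathbf 1+\epsilon\,\zeta^{j^2}).
\]
The support $\Omega$ of $(\xi,\zeta)$ consists of these values and $(0,0)$. Since $1+\epsilon<2^{1/m}$ and $k,d\le m$, the blocks are ordered in the same way in every coordinate of $\xi$ and of $\zeta$. Hence there is a function $\chi$ adapted to all of $\Omega$. Put
\[
 \delta(y)=\chi(y)-\chi(\zeta)-\ip\xi{y-\zeta}\ge0 .
\]
After rescaling and subtracting a linear function, $\chi$ is adapted to the $j$th block. Lemma~\ref{lem:block}(ii) gives
\begin{equation}\label{eq:smallball}
 \mathbb P\{\delta(y)<\theta_j\mid j\}\le10^m2^{-\Gamma j^2},\qquad
 \theta_j=\epsilon^22^{-j/k-j/d-j^2}.
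\end{equation}

The $j$th block of $\xi$ has mass $2^{-j}$. Its diameter, its distance from $0$ and its distance from the other blocks are all comparable to $2^{-j/k}$. Consider a ball of radius $t\le1$ centered in this block. If $t\le C2^{-j/k}$, it meets boundedly many blocks or has radius comparable to $2^{-j/k}$, and Lemma~\ref{lem:block}(i) shows that its mass is comparable to $t^k$. For larger $t$ it lies between $B(0,t/2)$ and $B(0,2t)$. These two balls have mass comparable to $t^k$, by summing $2^{-j}$. So the law of $\xi$ is Ahlfors $k$-regular. In the same way the law of $\zeta$ is $d$-regular. In case (II) the law of $(\xi,\zeta)$ is $k$-regular, because $2^{-j/d}\le2^{-j/k}$.

\emph{Case \textup{(I)}.} Let $R$ be so large that $R^2+2\chi(\zeta)-|\zeta|^2\ge1$ on $\Omega$. Put
\[
 x=(\xi,0),\qquad y=\Bigl(\zeta,\sqrt{R^2+2\chi(\zeta)-|\zeta|^2}\Bigr).
\]
Let $P$ be the law of $x$, and let $S$ be the set of all values of $y$ on $\Omega$. For $y'=(\zeta',t')\in S$,
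\[
 |x-y'|^2-|x-y|^2=2\delta(\zeta').
\]
Thus $y$ is a nearest point of $x$, and $E=S$. It is the only nearest point unless some $\xi_i$ is the slope of an affine piece of $\chi_i$. There are countably many such slopes, and the law of $\xi_i$ has no atoms. Hence $\mu$ is the law of $y$, which is a bi-Lipschitz image of the law of $\zeta$.

\emph{Case \textup{(II)}.} Let $S$ be the epigraph of $\chi$. Put
\[
 y=(\zeta,\chi(\zeta)),\qquad x=y+(\xi,-1),
\]
and let $P$ be the law of $x$. For $y'=(\zeta',t')\in S$,
\[
 |x-y'|^2-|x-y|^2\ge|y'-y|^2+2\delta(\zeta').
\]
So $T(x)=y$ and $b\ge1$ on $K$, and $\mu$ is Ahlfors $d$-regular with support $E$. For two points of $\Omega$, monotonicity gives
\[
 |(\xi+\zeta)-(\xi'+\zeta')|^2\ge|\xi-\xi'|^2+|\zeta-\zeta'|^2 .
\]
The map $(\xi,\zeta)\mapsto x$ is therefore bi-Lipschitz, and $P$ is Ahlfors $k$-regular.

\emph{The error.} Let $\alpha\subset S$ have at most $n$ points, where $n\ge2$. Take the least $j$ with $10^m2^{-\Gamma j^2}n\le\frac12$. Then $j^2\le\Gamma^{-1}\log_2n+C\sqrt{\log n}$. By \eqref{eq:smallball} and a union bound, in both cases
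\[
 \dist(x,\alpha)^2\ge b(x)^2+2\theta_j
\]
with probability at least $2^{-j-1}$. On $K$ the function $b$ lies between two positive constants. It follows that $\te_{n,r}\ge c_r2^{-j}\theta_j$ for $0<r<\infty$, which gives \eqref{eq:lower}.
\end{proof}

\section{Geometric Examples}\label{sec:examples}
\subsection{Explicit exponents}
\begin{example}[Closed constraints]
For $k,d\le1$ and $M=m$, equation \eqref{eq:ruin} becomes $k(h_p-h_{p-1})=d(h_{p+1}-h_p)$. Hence
\[
 \Phi_m(k,d)=kd\,\frac{k^m-d^m}{k^{m+1}-d^{m+1}}\quad(k\ne d),\qquad\Phi_m(d,d)=\frac{md}{m+1}.
\]
In the plane, the lifted Cantor example of \cite{PR2,Q} has $k=d=\log2/\log3$ and dimension $d/2=\Phi_1(d,d)$, so it is extremal. For a planar source and a constraint in $\R^3$ with the same two exponents, the largest dimension is $2d/3$.

For even $m$ and $k=d=m/2$, the function $h$ equals $\frac13$ on $(0,m/2]$ and $\frac23$ on $(m/2,m]$. Thus $\Phi_m(m/2,m/2)=m/3$, and \eqref{R} holds.
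\end{example}

\begin{example}[Convex constraints in $\R^2$ and $\R^3$]
Solving \eqref{eq:flux} gives $\Theta_1(k,d)=kd/(k+d)$ and
\[
 \Theta_2(k,d)=
 \begin{cases}
 \dfrac{k^2d}{k^2+d^2},&d\le k\le1,\\[8pt]
 d\,\dfrac{kd+\min\{k-d,1\}}{d^2+kd+\min\{k-d,1\}},&d\le1\le k\le2,\\[8pt]
 \dfrac12\Bigl(1+d-\dfrac dk\Bigr),&1\le d\le k\le2.
 \end{cases}
\]
For $k=d$ these equal $d/2$, which is the lower bound of \cite{Q}.
\end{example}

\subsection{Entropic optimal transport}
For compactly supported probabilities $P,\nu$ on $\R^m$ and $\varepsilon\ge0$, let
\[
 \OT_\varepsilon(P,\nu)=\inf_\pi\Bigl\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,P\otimes\nu)\Bigr\},
\]
where $\pi$ runs over the couplings of $P$ and $\nu$. The results of \cite{CPT,EN} bound the coefficient of $\varepsilon\log(1/\varepsilon)$ in $\OT_\varepsilon-\OT_0$ by the smaller dimension of the marginals, and by $m/2$. Let $\mathcal M_\Lambda$ be the class of pairs $(P,\nu)$ with $N_t(\supp P)\le\Lambda t^{-k}$ and $N_t(\supp\nu)\le\Lambda t^{-d}$ for $0<t\le1$.

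\begin{corollary}
Let $0<k,d\le m$ satisfy \eqref{R}. For every sufficiently large $\Lambda$,
\[
 \lim_{\varepsilon\downarrow0}\ \sup_{(P,\nu)\in\mathcal M_\Lambda}
 \frac{\OT_\varepsilon(P,\nu)-\OT_0(P,\nu)}{\varepsilon\log(1/\varepsilon)}=\Phi_m(k,d).
\]
\end{corollary}
\begin{proof}
Write $\Gamma=\Phi_m(k,d)$. An optimal plan $\pi$ for $\OT_0$ is supported in $\{(x,y):x\in\partial\psi(y)\}$ for some finite convex $\psi$ \cite[Chapter~2]{Vi}. Restricted to a large closed ball, $\psi$ is a potential. Proposition~\ref{prop:cover}(I) with $\eta=\varepsilon$ partitions $\supp\pi$ into $n\le C\varepsilon^{-\Gamma}$ Borel sets $F_j$, each contained in a $C\varepsilon$-cell.

As in the block approximation of \cite{CDPS}, replace $\pi(\cdot\mid F_j)$ by the product of its marginals. The cost rises by at most $C\varepsilon$. In the new coupling the coordinates are conditionally independent given $j$, so its relative entropy is at most $\log n$. Hence $\OT_\varepsilon-\OT_0\le\Gamma\varepsilon\log(1/\varepsilon)+C\varepsilon$ on $\mathcal M_\Lambda$.

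Conversely, define $u$ by $\varepsilon=2^{-u}/(\Gamma u)$, and let $P,\nu$ be the laws of $\xi^u,\zeta^u$. By Lemma~\ref{lem:block}(i) they belong to $\mathcal M_\Lambda$, with $\Lambda$ independent of $u$. For an adapted $\chi$ put $\Dc(x,y)=\chi^*(x)+\chi(y)-\ip xy$. Every coupling $\pi$ has transport cost $\OT_0+\int\Dc\,d\pi$. The Gibbs variational inequality and Lemma~\ref{lem:block}(ii) give
\[
 \OT_\varepsilon-\OT_0\ge-\varepsilon\log\iint e^{-\Dc/\varepsilon}\,dP\,d\nu
 \ge-\varepsilon\log\bigl(10^m2^{-\Gamma u}+e^{-\Gamma u}\bigr).
\]
The right side is $(\Gamma-o(1))\,\varepsilon\log(1/\varepsilon)$.
\end{proof}

For two one-dimensional supports in the plane, the worst-case coefficient is thus $2/3$, whereas the two earlier bounds both give $1$.

\end{document}
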